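\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Fl}{\operatorname{Fl}}
\newcommand{\Symp}{\mathrm{Symp}}

\title{Controlling the Flow of a Multiparticle System on the Line\\ by a Single Force}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider classical interacting particles on the line, one of which is
subject to a time-dependent force of unrestricted magnitude. Sarychev proved
that in a periodic chain with generic potential such a force steers any state
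to any other. We show that for two classes of potentials it can steer all
states at once: every canonical transformation of the phase space of the
relative motion is a limit, with all derivatives on compact sets, of flows
produced by open-loop forces.

For the periodic Toda lattice this holds in any prescribed time. The same is
true of periodic chains whose potential is a polynomial of degree at least
four, bounded below, apart from an explicit family of chains which are not
controllable at all. For an arbitrary connected graph, arbitrary masses and
smooth potentials $c_e|y|^\alpha+O(|y|^{\alpha-1})$ with $c_e>0$, $\alpha>2$,
the property (with time left free) is equivalent to ordinary global
controllability. Results are formulated and proved in
Sections~\ref{planes} and~\ref{univ}.
\end{abstract}

\section{Introduction}

Let $n\ge2$ particles with masses $m_j>0$ and coordinates $q_j\in\R$ occupy
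the vertices of a connected simple graph. To each edge $e=(i,j)$, oriented
arbitrarily, we attach the elongation $r_e=q_i-q_j$ and a smooth potential
$\Phi_e$, bounded below. A force $u(t)$ acts on the first particle:
\begin{equation}\label{sys}
m_j\ddot q_j=-\frac{\partial V}{\partial q_j}+\delta_{j1}u(t),
\qquad V=\sum_e\Phi_e(r_e).
\end{equation}
Controls are piecewise constant, and solutions exist for all times. The
\emph{periodic system} is the case $n\ge3$, $m_j=1$,
$V=\sum_{j=1}^n\Phi(r_j)$, where $r_j=q_j-q_{j+1}$ and $q_{n+1}=q_1$. The Toda
lattice has exponential $\Phi$, and the Fermi--Pasta--Ulam (FPU) lattices have
polynomial $\Phi$.

System (\ref{sys}) is \emph{globally controllable} if any point of $\R^{2n}$
can be steered to any other. Sarychev showed that an open chain needs two
forces in general \cite{S1}, whereas for the periodic system with a generic
analytic potential, growing at $+\infty$, one force is enough \cite{S2}. That
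force is chosen with full knowledge of the initial state. We ask what one and
the same force can do to all initial states together.

The centre of mass moves like a single forced point mass, so the question
concerns the relative motion. We equip $\R^n$ with the inner product
$\langle\xi,\eta\rangle=\sum m_j\xi_j\eta_j$ and take all gradients with
respect to it. Let $E$ be the orthogonal complement of $\one=(1,\dots,1)$, let
$x$ be the projection of $q$ to $E$, and let $p=\dot x$. The relative motion
on $M=E\times E$ has the Hamiltonian $H-u\ell$, where
\[
H=K+V,\qquad K=\tfrac12|p|^2,\qquad \ell(x)=x_1 .
\]
A control $u$ on $[0,T]$ therefore defines a map $P_u$ in the group $\Symp$ of
smooth symplectic diffeomorphisms of $M$. Convergence of maps and functions
will always mean convergence with all derivatives on compact sets. We call $u$
\emph{neutral} if $\int_0^Tu\,dt=\int_0^Ttu\,dt=0$, that is, if the centre of
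mass ends in the state to which free motion would have brought it.

\begin{definition}
Let $\cS_\infty$ be the closure in $\Symp$ of the set of maps $P_u$ with $u$
neutral. Let $\cS_0\subset\cS_\infty$ consist of the limits of such maps whose
durations tend to zero. The system is \emph{universal} if $\cS_\infty=\Symp$,
and \emph{small-time universal} if $\cS_0=\Symp$.
\end{definition}

In a universal system a force on one particle can, to any accuracy on any
compact set of states, run the relative motion backwards in time, or imitate
the time-one map of any other complete Hamiltonian flow on $M$. No measurement
of the state is involved.

We work under one of the following hypotheses.
\begin{itemize}
\item[(E)] The system is periodic and $\Phi(y)=ce^{\beta y}+U(y)$, where
$c,\beta>0$, and $U$ and each of its derivatives grow at most polynomially.
\item[(P)] $\Phi_e(y)=c_e|y|^\alpha+O(|y|^{\alpha-1})$ as $|y|\to\infty$, with
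$c_e>0$ and a common exponent $\alpha>2$. The graph and the masses are
arbitrary.
\end{itemize}
We prove that \emph{under} (E) \emph{the system is always small-time
universal}, and that \emph{under} (P) \emph{it is universal as soon as it is
globally controllable} (Theorems~\ref{ring} and~\ref{net}). Under (P) the only
obstruction is an invariant plane on which some particles move rigidly
together, as in the trimer example of \cite{S2}. For the periodic system we
list the potentials for which this happens. The list settles, in particular,
the quartic FPU potentials, all of which are excluded by the genericity
assumption of \cite{S2}.

Control of ensembles and of diffeomorphisms was developed for driftless
systems by Agrachev and Sarychev \cite{AS1,AS2}. Kazandjian, Pozzoli and
Sigalotti \cite{KPS} obtained small-time control of Hamiltonian
diffeomorphisms for mechanical systems with several control potentials, which
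act on all degrees of freedom. Beauchard and Pozzoli \cite{BP2} study
small-time control of diffeomorphisms by means of quadratic Lie brackets. For
polynomial networks, Cuneo and Eckmann \cite{CE} gave sufficient conditions
for the bracket generating property, which concerns one state at a time. We
know of no earlier universality result for a lattice forced at one site.

The main difficulty is the drift. In \cite{S2} it is compensated by
Poincar\'e recurrence. This is of no use here, because different states return
at different times. Under (P) we stretch the bonds very far. This produces a
fast \emph{linear} system, whose flow is recurrent as a whole. Under (E) large
forces are repulsive only, and that argument is unavailable. Instead we send a
fast pulse round the ring, as in Newton's cradle, and catch it when it
returns. In the limit the pulse permutes the particles. An additional impulse
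during the first collision then yields nonlinear forces of either sign.

\section{Invariant planes of single forced multiparticle systems}
\label{planes}

Throughout this section we assume (P) and put
$V_\infty=\sum_ec_e|r_e|^\alpha$.

All partitions $\pi$ of $\{1,\dots,n\}$ considered below have $\{1\}$ as a
block. A partition is \emph{discrete} if all its blocks are singletons. We
denote by $\one_C$ the indicator vector of a set $C$, and by $L_\pi$ the space
of vectors which are constant on each block.

\begin{definition}
The system is \emph{locked} along a nondiscrete partition $\pi$ if
$\nabla V(a+L_\pi)\subset L_\pi$ for some $a\in\R^n$.
\end{definition}

In that case the plane $\{q\in a+L_\pi,\ \dot q\in L_\pi\}$ is invariant for
every control, since $\one_{\{1\}}\in L_\pi$. So a locked system is not
globally controllable.

\subsection{Balanced partitions}

For a block $C$ define a vector $\kappa_C$ by
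\[
\kappa_C(j)=\frac1{m_j}\sum_{e\text{ joins $j$ to }C}c_e\quad(j\notin C),
\qquad \kappa_C(j)=0\quad(j\in C).
\]
We call $\pi$ \emph{balanced} if $\kappa_C\in L_\pi$ for every block $C$. This
is a weighted form of the relaxed equitable partitions of linear network
control \cite{MEB}. A nondiscrete balanced partition forces an equality
$\kappa_C(i)=\kappa_C(j)>0$ with $i\ne j$. Hence there is none if the masses
avoid finitely many hyperplanes.

\begin{lemma}\label{cluster}
Let a subspace $L\subset\R^n$ contain $\one$ and $\one_{\{1\}}$, and let
$\nabla V_\infty(L)\subset L$. Then $L=L_\pi$ for a balanced partition $\pi$,
and the edges joining different blocks form a connected spanning subgraph.
\end{lemma}

\begin{proof}
Put $i$ and $j$ in one block if $\xi_i=\xi_j$ for all $\xi\in L$. Then
$L\subset L_\pi$ and $\{1\}$ is a block. Operations on vectors below are
componentwise.

Suppose that $C$ is a block with $\one_C\in L$, and write $\kappa=\kappa_C$.
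Take $\xi\in L$; subtracting a multiple of $\one_C$, we may assume that $\xi$
vanishes on $C$. The vector $\frac d{ds}\nabla V_\infty(\xi-s\one_C)$ lies in
$L$, so it is constant on $C$. Outside $C$ it equals
$\alpha(\alpha-1)\kappa|\xi+s|^{\alpha-2}$. Thus
$\kappa|\xi+s|^{\alpha-2}\in L$ for all $\xi\in L$ and $s\in\R$.

It follows that $\kappa\,g(t\xi)\in L$ whenever $g$ is the convolution of
$|\cdot|^{\alpha-2}$ with a test function. Since $|\cdot|^{\alpha-2}$ is not
affine, each of $g(0),g'(0),g''(0)$ can be made nonzero. Differentiation at
$t=0$ and polarization give
\[
\kappa,\quad\kappa\xi,\quad\kappa\xi\eta\ \in L\qquad(\xi,\eta\in L).
\]
So $L$ is invariant under multiplication by any polynomial in $\kappa$. Let
$\chi$ be the indicator of $\{\kappa>0\}$, which is a union of blocks. Then
$\chi L\subset L$ is an algebra with unit $\chi$. It separates those blocks,
and therefore contains their indicators.

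Starting from $C=\{1\}$ we reach every block, because the graph is connected.
Each vertex of a newly reached block has a neighbour in an earlier block. This
proves all the assertions.
\end{proof}

\subsection{Invariant planes of the periodic system}

The \emph{mirror partition} consists of the orbits of $j\mapsto n+2-j$
(mod $n$). The mirror exchanges the bonds $j$ and $j^*=n+1-j$. Put
$m=\lfloor n/2\rfloor$ and $\phi=\Phi'$.

\begin{definition}
The potential $\Phi$ is \emph{exceptional} for $n$ if there is $b\in\R$ with
$\Phi''(b+y)\equiv\Phi''(b-y)$ and
\[
b=0\quad\text{if $n$ is even},\qquad
\phi\bigl((1-n)b\bigr)=\phi(b)\quad\text{if $n$ is odd}.
\]
\end{definition}

For $n=3$ this is the condition of the trimer example in \cite{S2}. A strictly
convex $\Phi$ is exceptional only if $\Phi''$ is even. For instance, the FPU
potential $y^2/2+a_3y^3/3+a_4y^4/4$ with $0<a_3^2\le3a_4$ is not exceptional
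for any $n$.

\begin{lemma}\label{mirror}
For the periodic system the only nondiscrete balanced partition is the mirror
partition. The system is locked along it if and only if $\Phi$ is exceptional.
\end{lemma}

\begin{proof}
In a balanced partition the outer neighbours of a block form a union of
blocks. So the distance from vertex $1$ is constant on blocks, and each block
lies in a mirror orbit. If a two-point orbit is a block, an adjacent two-point
orbit cannot be split, since each of its points is adjacent to only one point
of that block. This gives the first assertion.

On a plane $a+L_\pi$ we have $r_j+r_{j^*}=2b_j$ with constants
$b_1,\dots,b_m$, while $r_1,\dots,r_m$ vary freely. For odd $n$ the middle
elongation $r_{m+1}$ is constant. Mirror particles have equal accelerations
exactly when
\[
\phi(r_j)+\phi(r_{j^*}),\qquad 1\le j\le\lceil n/2\rceil,
\]
does not depend on $j$. There are at least two such sums, and they involve
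different free variables, so they must be constant. Hence $\Phi''$ is even
about each $b_j$. Two different centres would make $\Phi''$ periodic,
contradicting (P). Thus all $b_j$ equal some $b$, and all the sums equal
$2\phi(b)$. The relation $\sum r_j=0$ now gives $b=0$ for even $n$, and
$r_{m+1}=(1-n)b$ for odd $n$. So $\Phi$ is exceptional. Conversely, for
exceptional $\Phi$ all the sums equal $2\phi(b)$ on the plane with $b_j=b$.
\end{proof}

\section{Realization of canonical transformations by means of a single force}
\label{univ}

\begin{thm}\label{ring}
Consider the periodic system with $n\ge3$ particles.
\begin{itemize}
\item[(a)] Under {\rm(E)}, in particular for the Toda lattice, it is
small-time universal.
\item[(b)] Let $\Phi$ be a polynomial of even degree $d\ge4$ with positive
leading coefficient. The system is small-time universal if $\Phi$ is not
exceptional, and is not globally controllable otherwise.
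\end{itemize}
\end{thm}

\begin{thm}\label{net}
Under {\rm(P)} the following are equivalent:
\begin{itemize}
\item[(i)] system {\rm(\ref{sys})} is globally controllable;
\item[(ii)] it is not locked along any partition;
\item[(iii)] it is universal.
\end{itemize}
For the periodic system they hold if and only if $\Phi$ is not exceptional. If
the discrete partition is the only balanced one, as is the case for generic
masses, the system is small-time universal.
\end{thm}

Universality has an exact consequence for finitely many states.

\begin{prop}\label{ens}
If the system is universal, any $k$-tuple of distinct points of $M$ is carried
exactly to any other such tuple by one neutral control. If it is small-time
universal, the duration $T>0$ can be prescribed.
\end{prop}

\begin{rem}\label{time}
In a small-time universal system each $\Psi\in\Symp$ is approximated in any
given time $T$: approximate $\Psi$ followed by the backward free flow of
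duration $T$, and then let the system move freely until time $T$. Any
deviation of the centre of mass from its free motion can be produced by a
fixed control beforehand. So the symplectic structure and Newton's law for the
centre of mass are the only constraints on the closure of the time-$T$ flows.
\end{rem}

\begin{rem}
No bound is imposed on the force, and we give no estimate of its size.
Potentials outside the classes (E) and (P) are not treated. In (iii)
universality cannot be replaced by small-time universality; see
Subsection~\ref{hofer}.
\end{rem}

The rest of the paper is devoted to the proofs.

\subsection{Lie extensions}

We carry the method of Lie extensions \cite{Jur,S2} from the state space over
to the group $\Symp$. Write $\Fl(h)$ for the time-one map of a Hamiltonian $h$
with complete flow. We use three standard facts: $\Fl(h)$ depends continuously
on $h$; one has $P^{-1}\Fl(h)P=\Fl(h\circ P)$ for $P\in\Symp$; and the product
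formula $\Fl(h_1+h_2)=\lim\bigl(\Fl(h_1/N)\Fl(h_2/N)\bigr)^N$ holds, also for
more summands, on every compact set on which the left side is defined.

The letter $\cS$ stands for either $\cS_0$ or $\cS_\infty$. Both are closed
semigroups. A map is a \emph{normalizer} if it lies in $\cS$ together with its
inverse. An invertible affine map $x\mapsto Bx+c$ of $E$ is identified with
its lift $(x,p)\mapsto(Bx+c,(B^*)^{-1}p)$.

A \emph{protocol} is a finite sequence of free motions, \emph{impulses} (jumps
of $\dot q_1$) and \emph{displacements} (jumps of $q_1$). On $M$ an impulse
acts as $\Fl(c\ell)$, and a displacement as a translation along $\nabla\ell$.
A protocol is neutral if the centre of mass ends in the state given by free
motion. Let $\cS[\tau]$ be the closure of the set of finite products of
elements of $\cS$ and of neutral protocols, the protocols having total
duration at most $\tau$.

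\begin{lemma}\label{prot}
We have $\cS_\infty[\tau]=\cS_\infty$. If $P_k\in\cS[\tau_k]$, $\tau_k\to0$
and $P_k\to P\in\Symp$, then $P\in\cS$.
\end{lemma}

\begin{proof}
It suffices to approximate a neutral protocol by neutral controls of nearly
the same duration. An impulse is the limit of a force $c/\varepsilon$ acting
for time $\varepsilon$. A displacement is the limit of two impulses
$\pm c/\varepsilon$ separated by free motion of duration $\varepsilon$. So the
protocol is a limit, in $\R^{2n}$, of controls. The final deviation of the
centre of mass from free motion has size $\delta\to0$. It is removed by
appending a control of amplitude $O(1)$ and duration $\sqrt\delta$, whose flow
tends to the identity.
\end{proof}

For $F\in C^\infty(E)$ we have $\Fl(F)(x,p)=(x,p-\nabla F(x))$. Put
\[
\cF^+=\{F\in C^\infty(E):\ \Fl(tF)\in\cS\text{ for all }t\ge0\},
\qquad\cF=\cF^+\cap(-\cF^+).
\]
Then $\cF^+$ is a closed convex cone and $\cF$ is a closed linear space
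containing the constants. Both are invariant under composition with affine
normalizers. Put also
\[
W_0=\{\xi\in E:\langle\xi,\cdot\rangle\in\cF\},\qquad
W=W_0+\R\nabla\ell,\qquad
\Gamma(F,G)=\langle\nabla F,\nabla G\rangle .
\]
For a compactly supported probability measure $\mu$ on $W$ let
$V_\mu=\int V(\cdot+\xi)\,d\mu(\xi)$.

\begin{lemma}\label{rules}
\begin{itemize}
\item[(a)] Translations by vectors of $W_0$ are normalizers.
\item[(b)] If $\tau_k\to0^+$, the $G_k\in\cF$ are affine, and
$\tau_kV_{\mu_k}+G_k\to F$, then $F\in\cF^+$.
\end{itemize}
Suppose in addition that $\Fl(tK)\in\cS$ for all real $t$. Then:
\begin{itemize}
\item[(c)] $\Gamma(\cF,\cF)\subset\cF$.
\item[(d)] Assertion {\rm(b)} holds for arbitrary $G_k\in\cF$, and with
$V_{\mu_k}\circ g_k$ in place of $V_{\mu_k}$, where the $g_k$ are affine
normalizers. If $\cS=\cS_\infty$, then $V\in\cF^+$.
\end{itemize}
\end{lemma}

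\begin{proof}
(a) Conjugating $\Fl(\tau H)$ by the normalizer $p\mapsto p+\xi/\tau$ gives
$\Fl(\tau H+\langle\xi,p\rangle)$. Let $\tau\to0$.

(b) A displacement, a free motion and the opposite displacement form a neutral
protocol. Together with (a) this gives
$\Fl(\tau K+\tau V(\cdot+\xi))\in\cS[\tau]$ for $\xi\in W$. By the product
formula and Riemann sums,
$\Fl\bigl(t(\tau_kK+\tau_kV_{\mu_k}+G_k)\bigr)\in\cS[t\tau_k]$ for $t\ge0$.
These flows are complete, because $V$ is bounded below and $G_k$ is affine.
Now apply Lemma~\ref{prot}.

(c) Conjugating $\Fl(t\varepsilon^2K)$ by $\Fl(F/\varepsilon)$ gives
$\Fl(\frac t2|\varepsilon p-\nabla F|^2)$. Let $\varepsilon\to0$ and polarize.

(d) The product formula for $H$ and $-K$ gives $\Fl(\tau V)\in\cS[\tau]$.
Hence $\Fl(\tau V_\mu\circ g+G)\in\cS[\tau]$, as in (b), and Lemma~\ref{prot}
applies.
\end{proof}

Rule (c) is the classical counterpart of a limit used by Duca and Nersesyan
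\cite{DN}. The next proposition provides the backward motion that (c) and (d)
require. Dilations were obtained from a quadratic \emph{control} potential in
\cite{BP1}. Here the quadratic function is anisotropic and is available with
one sign only.

\begin{prop}\label{key}
Let $Q=\frac12\langle A(x-x_0),x-x_0\rangle\in\cF^+$, with $A$ symmetric and
positive definite, and take $x_0$ as the origin. Let $\Lambda$ be the product
of the groups $SL_2(\R)$ acting on $E_i\times E_i$, where the $E_i$ are the
eigenspaces of $A$. Then $\Lambda\subset\cS$. In particular $Q\in\cF$, and the
following maps are normalizers: $\Fl(tK)$ for $t\in\R$, the map
$(x,p)\mapsto(p,-x)$, and the dilations of the spaces $E_i$ by arbitrary
nonzero factors.
\end{prop}

The proof is postponed to Subsection~\ref{keyproof}. We first deduce a
sufficient condition for $\cS=\Symp$. Call nonzero linear forms
$z_1,\dots,z_k$ \emph{linked} if the graph with the edges
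$\{i,j\}$, $\Gamma(z_i,z_j)\ne0$, is connected.

\begin{lemma}\label{squares}
Let $\Gamma(\cF,\cF)\subset\cF$, and let $\cF$ contain the squares of linked
forms $z_i$. Then $\cF$ contains all products $z_iz_j$. It is also invariant
under differentiation along all linear vector fields of the space spanned by
the $\nabla z_i$.
\end{lemma}

\begin{proof}
For adjacent $i,j$ use $\Gamma(z_i^2,z_j^2)=4\Gamma(z_i,z_j)z_iz_j$. Otherwise
let $l$ precede $j$ on a shortest path from $i$, and use induction together
with $\Gamma(z_iz_l,z_j^2)=2\Gamma(z_l,z_j)z_iz_j$. The operators
$\Gamma(z_iz_j,\cdot)$ span the linear vector fields with symmetric matrices.
Their commutators span those with skew-symmetric matrices.
\end{proof}

\begin{lemma}\label{finish}
Let linked forms $z_i$ span $E^*$. If $\cF$ contains all $z_i$, all $z_i^2$
and one nonzero cubic form, then $\cS=\Symp$.
\end{lemma}

\begin{proof}
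Apply Proposition~\ref{key} to $\sum z_i^2$, and then Lemmas~\ref{rules}(c)
and~\ref{squares}. Cubic forms make up an irreducible
$\mathfrak{gl}(E)$-module, so they all lie in $\cF$. For a linear form $z$ we
have $\Gamma(z^3,z^k)=3k|\nabla z|^2z^{k+1}$. Thus $\cF$ contains all powers
of linear forms, and hence all polynomials.

What remains is the known approximation by shears \cite{For,Tur}; we recall
the argument. A linear form on $M$ either depends on $x$ only, or can be
written as $\langle b,p+Bx\rangle$ with $B$ symmetric. In the second case it
is the composition of $\langle b,x\rangle$ with two normalizers. So
$\Fl(t\zeta^k)\in\cS$ for every linear form $\zeta$ on $M$ and all $t,k$.

Let $h\in C_c^\infty(M)$. On a large ball approximate $h$ by a polynomial,
write this polynomial as a linear combination of powers $\zeta^k$, and apply
the product formula. This gives $\Fl(h)\in\cS$. Subdividing time, we obtain
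the flows of compactly supported time-dependent Hamiltonians.

Finally, any $\Psi\in\Symp$ is joined to the identity by a smooth path in
$\Symp$: use the maps $z\mapsto t^{-1}(\Psi(tz)-\Psi(0))$ and the
connectedness of the affine symplectic group. This path is generated by a
Hamiltonian. Cutting it off, we get an element of $\cS$ which coincides with
$\Psi$ on a given compact set.
\end{proof}

\subsection{Lie extension for potentials of power growth}

\begin{lemma}\label{stretch}
Assume {\rm(P)}. Then $W=W_0$, and $W+\R\one=L_\pi$ for a balanced partition
$\pi$. The maps $\Fl(tK)$ are normalizers, and so are all homotheties with
nonzero ratio centred at some point $x_0$. For every $\xi\in W$,
\[
Q_\xi(x-x_0)\in\cF,\qquad\text{where}\quad
Q_\xi=\sum_ec_e|r_e(\xi)|^{\alpha-2}r_e^2 .
\]
\end{lemma}

\begin{proof}
Call an edge \emph{active} if $r_e$ does not vanish identically on $W$. Let
$\rho$ be a smooth compactly supported probability density on $W$. For active
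$e$ its image $\rho_e$ under $r_e$ is a test function on $\R$. For $R\ge1$ put
\[
V_R(x)=\int V(x+R\xi)\rho(\xi)\,d\xi
=\sum_{e\text{ active}}\Phi_{e,R}(r_e(x))
+\sum_{e\text{ inactive}}\Phi_e(r_e(x)),
\]
where $\Phi_{e,R}(y)=\int\Phi_e(y+Rs)\rho_e(s)\,ds$. Integration by parts and
(P) give, for $|y|\le R$,
\begin{equation}\label{asym}
\Phi_{e,R}^{(k)}(y)=R^{\alpha-k}\Bigl(\gamma_{e,k}
+O\Bigl(\frac{1+|y|}R\Bigr)\Bigr),\qquad
\gamma_{e,k}=(-1)^kc_e\int|s|^\alpha\rho_e^{(k)}(s)\,ds .
\end{equation}
No assumption on the derivatives of $\Phi_e$ is needed here.

Up to additive constants, $R^{1-\alpha}V_R$ tends to the linear form
\[
\lambda_\rho=\sum_{e\text{ active}}\gamma_{e,1}r_e
=\Bigl\langle\int\nabla V_\infty(\xi)\rho(\xi)\,d\xi,\ \cdot\ \Bigr\rangle .
\]
By Lemma~\ref{rules}(b), $\lambda_\rho\in\cF^+$. Concentrating $\rho$ at
$\pm\xi$ and using that $\nabla V_\infty$ is odd, we get
$\nabla V_\infty(W)\subset W_0$. If $\xi\in W$ is orthogonal to $W_0$, then
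$\alpha V_\infty(\xi)=\langle\nabla V_\infty(\xi),\xi\rangle=0$, so $\xi=0$.
Thus $W=W_0$. Lemma~\ref{cluster} applies to $W+\R\one$. It provides $\pi$ and
shows that the active edges connect all vertices.

Next consider $R^{2-\alpha}V_R-R\lambda_\rho$. By (\ref{asym}) its gradient at
$0$ stays bounded, its Hessian converges, and its higher derivatives tend to
zero. The inactive edges disappear because $\alpha>2$. Along a subsequence,
and up to constants, the limit is
\begin{equation}\label{quad}
\tfrac12\sum_{e\text{ active}}\gamma_{e,2}r_e^2+\text{(a linear form)},\qquad
\gamma_{e,2}=\alpha(\alpha-1)c_e\int|s|^{\alpha-2}\rho_e\,ds>0 .
\end{equation}
This function lies in $\cF^+$ by Lemma~\ref{rules}(b), and its quadratic part
is positive definite on $E$. By Proposition~\ref{key} it lies in $\cF$. One
fixed choice of $\rho$ provides $x_0$ and the required normalizers.

Since $\cF$ is invariant under homotheties centred at $x_0$, it contains the
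homogeneous components in $x-x_0$ of each of its polynomials. Take the
quadratic component of (\ref{quad}) and concentrate $\rho$ at $\xi$.
\end{proof}

\begin{lemma}\label{alt}
Assume {\rm(P)}. If $W=E$, then $\cS=\Symp$. If $W\ne E$ and $V\in\cF^+$, the
system is locked along the balanced partition of Lemma~{\rm\ref{stretch}}.
\end{lemma}

\begin{proof}
Let $W=E$. Then $\cF$ contains all linear forms, and we may take $x_0=0$. For
an edge $e=(i,j)$,
\[
Q_{\one_{\{i\}}}+Q_{\one_{\{j\}}}-Q_{\one_{\{i,j\}}}=2c_er_e^2\in\cF .
\]
The forms $r_e$ span $E^*$ and are linked, because $\Gamma(r_e,r_f)\neq0$ for
edges with a common vertex. Choose $\rho$ supported where some $r_e$ is
positive, so that $\gamma_{e,3}>0$ for this edge. By (\ref{asym}), the
function $R^{3/2-\alpha}V_R(\sqrt R\,x)$ minus its Taylor polynomial of order
two at $0$ tends to $\frac16\sum_e\gamma_{e,3}r_e^3$. This cubic form is
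nonzero, since the monomial $q_i^2q_j$ comes from the edge $(i,j)$ only. It
lies in $\cF^+$ by Lemma~\ref{rules}(d), and in $\cF$ because $x\mapsto-x$ is
a normalizer. Lemma~\ref{finish} gives $\cS=\Symp$.

Now let $V\in\cF^+$ and $a\in x_0+W$. The homotheties centred at $a$ are
normalizers. Therefore
\[
\pm\langle\nabla V(a),x-a\rangle
=\lim_{\lambda\to0^\pm}\frac{V(a+\lambda(x-a))-V(a)}{|\lambda|}\in\cF^+ ,
\]
and $\nabla V(a)\in W$. Thus $\nabla V(x_0+L_\pi)\subset L_\pi$. If $W\ne E$,
the partition $\pi$ is not discrete.
\end{proof}

\subsection{Proof of Proposition~\ref{ens} and Theorem~\ref{net}}

\begin{proof}[Proof of Proposition~\ref{ens}]
Let $z=(z_1,\dots,z_k)$ be a tuple of distinct points, and let $\mathcal A_z$
be the set of its images under neutral controls. The group $\Symp$ is
transitive on such tuples, so $\mathcal A_z$ is dense in $M^k$. We show that
it has interior points.

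Let $g=(0,\nabla\ell)$ be the controlled vector field. Choose a basis of $M^k$
consisting of tuples $\xi$ of nonzero vectors. For each such $\xi$ there is
$\Psi\in\Symp$ with $d\Psi(z_i)\xi_i=g$ for all $i$. By concatenation we find
a neutral control whose flow passes successively close to $\Psi$, $-\Psi$,
$\Psi$, for each of these maps in turn. Vary this control by short pulses of
equal width at the three instants, with integrals $\theta$, $-1$, $1-\theta$.
For a suitable $\theta\in(0,1)$ the variation is neutral. The first variation
of the endpoint, pulled back by the flow, is close to
$\theta\xi+\xi+(1-\theta)\xi=2\xi$. So the endpoint map on neutral controls is
a submersion at this control, and $\mathcal A_z$ has interior points.

Reversing time and the sign of $p$ preserves the system and the neutrality of
controls. Hence the set of tuples from which a given target can be reached has
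interior points as well. It therefore meets $\mathcal A_z$. In the small-time
case the duration of each stage can be prescribed, by Remark~\ref{time}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{net}]
We saw in Section~\ref{planes} that (i) implies (ii).

Take $\cS=\cS_\infty$. By Lemmas~\ref{stretch} and~\ref{rules}(d),
$V\in\cF^+$. By Lemma~\ref{alt} the system is either universal or locked along
a balanced partition. So (ii) implies (iii).

Assume (iii). Any state can be steered to one in which the centre of mass
rests at the origin, and any state can be reached from one of this kind. Two
states of this kind are joined by a neutral control, by Proposition~\ref{ens}
with $k=1$. This gives (i).

The assertion on the periodic system follows from the same alternative and
Lemma~\ref{mirror}. The last assertion follows from Lemmas~\ref{stretch}
and~\ref{alt} with $\cS=\cS_0$, since then $W=E$.
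\end{proof}

\subsection{Periodic system with polynomial potential}

We prove Theorem~\ref{ring}(b). The exceptional case is covered by
Lemma~\ref{mirror}. Let $\Phi$ be nonexceptional, take $\cS=\cS_0$, and
suppose that $W\ne E$. We shall show that $V\in\cF$. By Lemmas~\ref{alt}
and~\ref{mirror} this is a contradiction, so that $W=E$ and $\cS_0=\Symp$.

By Lemmas~\ref{stretch} and~\ref{mirror}, $W$ is the space of mirror-symmetric
vectors of $E$. Write $x-x_0=w+y$ with $w\in W$, $y\in W^\perp$. For
$1\le j\le m$ put
\[
\sigma_j=\tfrac12(r_j-r_{j^*})(x-x_0),\qquad
\delta_j=\tfrac12(r_j+r_{j^*})(x-x_0).
\]
The $\sigma_j$ span the linear forms in $w$, and the $\delta_j$ span the
linear forms in $y$. Direct computation gives
\[
\Gamma(\sigma_1,\sigma_1)=\tfrac32,\quad
\Gamma(\delta_1,\delta_1)=\tfrac12,\quad
\Gamma(\sigma_j,\sigma_{j+1})=\Gamma(\delta_j,\delta_{j+1})=-\tfrac12
\quad(j<m).
\]

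\emph{Quadratic forms.} Let $\xi^j\in W$ have $r_j=1$, $r_{j^*}=-1$ and all
other elongations zero. Lemma~\ref{stretch} with $\xi=\xi^j$ gives
$\sigma_j^2+\delta_j^2\in\cF$. The $\Gamma$-square of $\sigma_1^2+\delta_1^2$
is $6\sigma_1^2+2\delta_1^2$, so $\sigma_1^2\in\cF$. If $\sigma_j^2\in\cF$,
then $\Gamma(\sigma_j^2,\sigma_{j+1}^2+\delta_{j+1}^2)$ yields
$\sigma_j\sigma_{j+1}$, whose $\Gamma$-square yields $\sigma_{j+1}^2$. So all
$\sigma_j^2$ and $\delta_j^2$ lie in $\cF$.

By Lemma~\ref{squares}, $\cF$ contains all quadratic forms in $w$ and all
quadratic forms in $y$, and it is invariant under
$\mathfrak{gl}(W)\oplus\mathfrak{gl}(W^\perp)$. By Proposition~\ref{key},
applied to $|w|^2+2|y|^2$, the maps $(w,y)\mapsto(w,\lambda y)$ with
$\lambda\ne0$ are normalizers.

\emph{Polynomials even in $y$.} Write $\sigma=\sigma_1$, $\delta=\delta_1$,
and let $c$ be the leading coefficient of $\Phi$. Lemma~\ref{rules}(d),
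applied to $\lambda^{-d}V(x_0+\lambda(x-x_0))$, gives
$V_\infty(x-x_0)\in\cF^+$. The translate of this function by $R\xi^1$ equals
\[
c(R+\sigma+\delta)^d+c(R+\sigma-\delta)^d+\text{(terms independent of $R$)}.
\]
The coefficients of $R^d$, $R^{d-1}$ and $R^{d-2}$ belong to $\cF$. Subtract
these terms, divide by $|R|^{d-3}$, and let $R\to\pm\infty$. Since $d-3$ is
odd and positive, we obtain $\sigma^3+3\sigma\delta^2\in\cF$. Dilating $y$
separates $\sigma^3$ from $\sigma\delta^2$. As in Lemma~\ref{finish}, all
powers of $\sigma$ lie in $\cF$. The identity
\[
\Gamma(\sigma\delta^2,\sigma^{i+1}\delta^{2j})
=\tfrac32(i+1)\sigma^i\delta^{2j+2}+2j\,\sigma^{i+2}\delta^{2j}
\]
then gives all $\sigma^i\delta^{2j}$, by induction on $j$. The polynomials of
a fixed bidegree in $(w,y)$ form an irreducible
$\mathfrak{gl}(W)\oplus\mathfrak{gl}(W^\perp)$-module. Hence $\cF$ contains
every polynomial which is even in $y$.

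\emph{The odd part of $V$.} Write $V=\sum V^{(k)}$, with $V^{(k)}$ homogeneous
of degree $k$ in $y$. Let $k$ be odd, and suppose that all components of
higher degree lie in $\cF$. Subtract them from $V$, replace $y$ by
$\lambda y$, multiply by $|\lambda|^{-k}$, and let $\lambda\to\pm\infty$.
Lemma~\ref{rules}(d) gives $\pm V^{(k)}\in\cF^+$. By descending induction
$V\in\cF$. \qed

\subsection{Periodic system with exponential potential}

We prove Theorem~\ref{ring}(a), with $\cS=\cS_0$. After rescaling length and
time we may assume that $\Phi(y)=e^y+U(y)$. For large $v$ put $L=2\log v$, and
use the fast time $s=vt$. The \emph{pulse} is the following protocol, with
free motion between the three operations:
\begin{center}
impulse $v$ at $s=0$;\qquad displacement $-L$ at $s=2L$;\qquad
impulse $-v$ at $s=(n+1)L$.
\end{center}
Its duration tends to zero. Relative to free motion it shifts the centre of
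mass by exactly $L$ and leaves its velocity unchanged. Let $\Sigma\in\Symp$ be
induced by the permutation
\[
(z_1,z_2,\dots,z_n)\mapsto(z_1,z_3,\dots,z_n,z_2),\qquad z_j=(q_j,\dot q_j).
\]

\begin{lemma}\label{pulse}
As $v\to\infty$, the map of $M$ produced by the pulse tends to $\Sigma$. Let
$a\in\R$, and let $P'_v$ be the map produced by the part of the pulse up to
$s=L+a$. Then, up to additive constants,
\[
\ell\circ P'_v\to\ell-F_a,\qquad F_a=\log\bigl(1+e^{a+q_1-q_2}\bigr).
\]
\end{lemma}

\begin{proof}
We work in $\R^{2n}$ and regard all quantities as functions of the initial
state $(q^0,\dot q^0)$, taken before the first impulse. Fix a ball $B$ of
initial states and an order $k$. The norm $\|\cdot\|$ and all $O$-symbols
refer to $C^k(B)$, uniformly in $0\le s\le(n+1)L$.

\emph{An approximate solution.} We superpose $n$ two-body collisions. Put
$y_j=q^0_j+t\dot q^0_j$ for $j\le n$, and define
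\[
w_j=v+\dot q_1^0-\dot q^0_{j+1}\quad(j<n),\qquad w_n=w_1,\qquad
y_{n+1}=y_2+2\log(w_1/v).
\]
For $1\le j\le n$ let
\[
\eta_j=y_1+vt-y_{j+1}-2\log(w_1\cdots w_j),\qquad Z_j=e^{\eta_j},\qquad
\theta_j=\log(1+Z_j).
\]
Then $\dot\eta_j=w_j$ and $\eta_j=s-jL+O(1)$. Hence
\begin{equation}\label{size}
Z_j^{\pm1}=O\bigl(e^{\pm(s-jL)}\bigr),\qquad
A_j:=\ddot\theta_j=\frac{w_j^2Z_j}{(1+Z_j)^2}=O\bigl(v^2e^{-|s-jL|}\bigr).
\end{equation}
Let $\chi=0$ before the displacement and $\chi=1$ after it. Set
\[
\hat q_1=y_1+vt+\theta_n-\theta_1-\chi L,\qquad
\hat q_j=y_j+\theta_{j-1}-\theta_j\quad(2\le j\le n).
\]
The acceleration of $\hat q_j$ is $A_{j-1}-A_j$, with $A_0=A_n$. Using
$e^{y_1+vt-y_2}=w_1^2Z_1$ and $e^{y_j-y_{j+1}}Z_{j-1}=w_j^2Z_j$ for $j\ge2$,
we find for the elongations $\hat r_j$ of $\hat q$:
\begin{align*}
e^{\hat r_1}&=A_1(1+Z_2)(1+Z_n)\,v^{-2\chi},\\
e^{\hat r_j}&=A_j(1+Z_{j-1}^{-1})(1+Z_{j+1})\qquad(1<j<n),\\
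e^{\hat r_n}&=A_n(1+Z_{n-1}^{-1})(1+Z_1^{-1})\,v^{2\chi-2}.
\end{align*}
We claim that
\begin{equation}\label{resid}
e^{\hat r_j}=A_j+O(1),\qquad 1\le j\le n.
\end{equation}
Since $e^L=v^2$, (\ref{size}) shows that $A_jZ_{j+1}$ and $A_jZ_{j-1}^{-1}$
are $O(1)$, and that $Z_{j+1}Z_{j-1}^{-1}=O(v^{-4})$. This proves the claim
for $1<j<n$. For $j=1$ and $j=n$ there are two cases.
\begin{itemize}
\item If $\chi=0$, then $s\le2L$. Since $n\ge3$, we have $Z_n=O(v^{-2})$ and
$A_n=O(1)$; also $Z_1^{-1}=O(v^2)$. So $e^{\hat r_1}=A_1+O(1)$ and
$e^{\hat r_n}=O(1)$.
\item If $\chi=1$, then $s\ge2L$. Now $Z_1^{-1}=O(v^{-2})$, $A_1=O(1)$ and
$Z_n=O(v^2)$. So $e^{\hat r_n}=A_n+O(1)$ and $e^{\hat r_1}=O(1)$.
\end{itemize}

\emph{The error.} Write the true motion as $q=\hat q+h$, and denote $d/ds$ by
a prime. Both $h$ and $h'$ are continuous at the displacement, and both are
$O(v^{-2})$ at $s=0$. As long as $\|h\|\le1$, the elongations are at most $CL$
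in absolute value, and their derivatives of orders $1,\dots,k$ with respect to
the initial state are bounded. So $U'(r_j)=O(L^N)$ for some $N$. By
(\ref{size}) and (\ref{resid}),
\[
\|h''\|\le C\sum_{j=1}^ne^{-|s-jL|}\,\|h\|+Cv^{-2}L^N .
\]
Cover the time interval by the segments $|s-jL|\le L/2$, $0\le j\le n+1$. On
the $j$th segment put $\tau=s-jL$ and $D=\|h'\|+\|h-\tau h'\|$. Then
$\|h\|\le(1+|\tau|)D$, and almost everywhere
\[
D'\le(1+|\tau|)\|h''\|\le C(1+|\tau|)^2e^{-|\tau|}D+Cv^{-2}L^{N+1}.
\]
The coefficient of $D$ has a bounded integral, and passing to the next segment
multiplies $D$ by at most $1+L$. Gronwall's inequality therefore gives
$\|h\|+\|h'\|\le Cv^{-2}L^{N'}$ for some $N'$. For large $v$ this keeps
$\|h\|\le1$ throughout. Thus $h\to0$ and $\dot h=vh'\to0$.

\emph{The limits.} At $s=(n+1)L$ we have $\theta_j=\eta_j+O(v^{-2})$ and
$\dot\theta_j=w_j+O(v^{-1})$. Hence, for $2\le j\le n$,
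\[
\hat q_j=y_{j+1}+L+o(1),\quad \dot{\hat q}_j=\dot y_{j+1}+o(1),\qquad
\hat q_1=q_1^0+L+o(1),\quad\dot{\hat q}_1=v+\dot q_1^0+o(1).
\]
Since $t\to0$, the last impulse and the projection to $M$ give $\Sigma$ in the
limit.

At $s=L+a$ we have $\eta_1\to a+q_1^0-q_2^0$ and $\theta_n\to0$. So
$\hat q_1=q_1^0+L+a-F_a(q^0)+o(1)$, while the centre of mass has moved by
$(L+a)/n+o(1)$. This is the second assertion.
\end{proof}

Write the map of the pulse as $P_v=P_v''P_v'$, and fix $c\in\R$. Add the
impulse $\Fl(-c\ell)$ at the start and the impulse $\Fl(c\ell)$ at $s=L+a$.
The resulting map is
\[
P_v''\Fl(c\ell)P_v'\Fl(-c\ell)
=P_v\Fl(c\,\ell\circ P_v')\Fl(-c\ell)\ \longrightarrow\ \Sigma\Fl(-cF_a).
\]
The two added impulses shift the centre of mass by $O(L/v)$. We cancel this
shift by a final displacement, which does not change the limit. Call the
result the \emph{modified pulse}.

The substitution $q_j\mapsto-q_{n+2-j}$, $u\mapsto-u$ is a symmetry of the
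system. Hence the pulse with all signs reversed shifts the centre of mass by
$-L$, and its map tends to $\Sigma^{-1}$.

Let $0\le j\le n-2$. Perform $j$ pulses, one modified pulse and $j+1$ reversed
pulses, all with the same $v$. This protocol is neutral, its duration tends to
zero, and its map tends to
\[
\Sigma^{-j}\Fl(-cF_a)\Sigma^j=\Fl(-cF_a\circ\Sigma^j).
\]
By Lemma~\ref{prot}, $\log(1+\varepsilon e^{q_1-q_i})\in\cF$ for all
$\varepsilon>0$ and $2\le i\le n$. Taking Taylor coefficients at
$\varepsilon=0$, we get all powers of $e^{q_1-q_i}$. Polynomials in $e^y$ are
dense in $C^\infty(\R)$, so $\cF$ contains every smooth function of $q_1-q_i$.
The forms $q_1-q_i$ span $E^*$ and are linked. Lemma~\ref{finish} completes
the proof. \qed

\subsection{Proof of Proposition~\ref{key}}\label{keyproof}

We first ignore $V$ and argue in the finite-dimensional group $\Lambda$, where
the usual recurrence argument applies \cite{Jur}. Let $a_i>0$ be the distinct
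eigenvalues of $A$. The Hamiltonians $K$ and $Q$ correspond to the elements
\[
X=\left(\begin{pmatrix}0&1\\0&0\end{pmatrix}\right)_i,\qquad
Y=\left(\begin{pmatrix}0&0\\-a_i&0\end{pmatrix}\right)_i
\]
of the Lie algebra of $\Lambda$. The operator $\operatorname{ad}[X,Y]$
multiplies their $i$th components by $-2a_i$ and $2a_i$ respectively. By
Vandermonde's determinant, $X$ and $Y$ generate the whole Lie algebra.

Let $\Lambda^+$ be the semigroup generated by $\Fl(tK)$ and $\Fl(tQ)$,
$t\ge0$. It has interior points by Krener's theorem \cite{AS,Jur}. Its closure
contains $\Fl(t(K+Q))$ for $t\ge0$. This one-parameter group is relatively
compact, so the closure contains it for $t<0$ too. By the product formula the
closure contains $\Fl(-tK)$ and $\Fl(-tQ)$, and hence equals $\Lambda$. A
dense semigroup with interior points is the whole group. So every
$g\in\Lambda$ is a finite product
\begin{equation}\label{word}
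g=\prod_j\Fl(t_jK)\Fl(s_jQ),\qquad t_j,s_j\ge0 .
\end{equation}

Now we restore $V$. Take $g=D_\lambda:(x,p)\mapsto(\lambda x,p/\lambda)$ and put
\[
P_\varepsilon=\prod_j\Fl(\varepsilon t_jH)\Fl(s_jQ/\varepsilon)
\in\cS\Bigl[\varepsilon\sum t_j\Bigr].
\]
With $R_\varepsilon(x,p)=(x,\varepsilon p)$ we have
\[
R_\varepsilon P_\varepsilon R_\varepsilon^{-1}
=\prod_j\Fl\bigl(t_j(K+\varepsilon^2V)\bigr)\Fl(s_jQ)
=D_\lambda+O(\varepsilon^2),
\]
with all derivatives on compact sets. Since $D_\lambda$ commutes with
$R_\varepsilon$, it follows that $P_\varepsilon=D_\lambda+O(\varepsilon)$. So
$D_\lambda\in\cS$ for all $\lambda\ne0$. For $t\ge0$,
\[
D_\lambda^{-1}\Fl(t\lambda^2H)D_\lambda
=\Fl\bigl(tK+t\lambda^2V(\lambda x)\bigr)\to\Fl(tK)\qquad(\lambda\to0),
\]
and so $\Fl(tK)\in\cS$. Now (\ref{word}) gives $\Lambda\subset\cS$. \qed

\subsection{A universal system which needs long time}\label{hofer}

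Take the periodic system with $\Phi(y)=y^4+\sin y$. Here
$\Phi''(b+y)-\Phi''(b-y)=48by-2\cos b\,\sin y$ never vanishes identically. By
Theorem~\ref{net} the system is universal.

Let $\iota\in\Symp$ be induced by the mirror $q_j\mapsto q_{n+2-j}$. It
preserves $K$ and $\ell$, and $|V\circ\iota-V|\le2n$. Let $P^t$,
$0\le t\le T$, be the flow of any control. The path
$(P^t)^{-1}\iota P^t\iota$ is generated by the Hamiltonian
$(V\circ\iota-V)\circ P^t$. Its oscillation is at most $4n$, also after
multiplication by a cutoff function.

Let $\xi\in E$ be nonzero with $\iota\xi=-\xi$, and suppose that $P^T$ is
sufficiently close to the translation by $\xi$. Then
$(P^T)^{-1}\iota P^T\iota$ is close to the translation by $-2\xi$, so it moves
a ball of radius $|\xi|/2$ off itself. By Hofer's energy--capacity inequality
\cite{HZ}, if the flow of a compactly supported Hamiltonian displaces a ball
of radius $r$, the time integral of its oscillation is at least $\pi r^2$.
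Hence
\[
T\ge\frac{\pi|\xi|^2}{16n}.
\]
This system is therefore not small-time universal, and no fixed time suffices
for all targets.

\begin{thebibliography}{99}
\bibitem{AS} Agrachev A.A., Sachkov Yu.L., \emph{Control Theory from the
Geometric Viewpoint}, Springer, 2004.
\bibitem{AS1} Agrachev A., Sarychev A., Control in the spaces of ensembles of
points, SIAM J. Control Optim. 58 (2020).
\bibitem{AS2} Agrachev A., Sarychev A., Control on the manifolds of mappings
with a view to the deep learning, J. Dyn. Control Syst. 28 (2022).
\bibitem{BP1} Beauchard K., Pozzoli E., Examples of small-time controllable
Schr\"odinger equations, arXiv:2407.05698.
\bibitem{BP2} Beauchard K., Pozzoli E., Small-time controllability of affine
systems and quadratic Lie brackets, arXiv:2611.02293.
\bibitem{CE} Cuneo N., Eckmann J.-P., Controlling general polynomial networks,
Comm. Math. Phys. 328 (2014); arXiv:1301.1235.
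\bibitem{DN} Duca A., Nersesyan V., Bilinear control and growth of Sobolev
norms for the nonlinear Schr\"odinger equation, J. Eur. Math. Soc. 27 (2025).
\bibitem{For} Forstneri\v c F., Actions of $(\R,+)$ and $(\mathbb C,+)$ on
complex manifolds, Math. Z. 223 (1996).
\bibitem{HZ} Hofer H., Zehnder E., \emph{Symplectic Invariants and Hamiltonian
Dynamics}, Birkh\"auser, 1994.
\bibitem{Jur} Jurdjevic V., \emph{Geometric Control Theory}, Cambridge
University Press, 1997.
\bibitem{KPS} Kazandjian B., Pozzoli E., Sigalotti M., Orbits and attainable
Hamiltonian diffeomorphisms of mechanical Liouville equations, preprint, 2025.
\bibitem{MEB} Martini S., Egerstedt M., Bicchi A., Controllability analysis of
multi-agent systems using relaxed equitable partitions, Int. J. Systems,
Control and Communications 2 (2010).
\bibitem{S1} Sarychev A., Controlling multiparticle system on a line. I,
arXiv:0809.2365.
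\bibitem{S2} Sarychev A., Controlling multiparticle system on the line, II --
periodic case, arXiv:0812.0997.
\bibitem{Tur} Turaev D., Polynomial approximations of symplectic dynamics and
richness of chaos in non-hyperbolic area-preserving maps, Nonlinearity 16
(2003).
\end{thebibliography}
\end{document}
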